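# TIGHT BOUNDS FOR LIFTED PROX FUNCTIONS OF SEQUENTIAL GAMES IN THE EUCLIDEAN NORM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Hoda, Gilpin and Peña build prox functions for the strategy polytope of a sequential game by lifting prox functions of simplices. For every such polytope with at least two choices per information set, and every diagonally weighted Euclidean norm, we determine the best niceness that lifting can give, within a factor of 80. A weighted *extropy* attains it, while weighted entropies and squared distances can miss it by unbounded factors. In both the Euclidean norm and the 1-norm, the worst-case loss against unrestricted prox functions is logarithmic in the number of sequences.

## 1. Introduction

Smoothing methods for two-player zero-sum sequential games need a strongly convex prox function on each player's polytope of realization plans, called a *complex*. Their convergence guarantee depends on the ratio $D/\rho$ of the function's range to its strong convexity parameter. The reciprocal of this ratio is called *niceness*.

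Hoda, Gilpin and Peña [6] construct such a function by choosing a prox function on the simplex of each information set and *lifting* it. Lifted functions, now usually called dilated, are standard because their subproblems are solved by a simple recursion. The analysis in [6] covers two choices on uniform complexes: entropy in the 1-norm and squared distance in the Euclidean norm. We ask how far the construction can go when every simplex function is chosen freely.

Later work improved the weights and the upper bounds [4, 5, 7, 8]. The closest lower bounds are those of Fan, Kroer and Farina [3] and of Soleymani et al. [14]. They show that lifted entropy is optimal among all prox functions for a specially designed treeplex norm, up to logarithmic and constant factors respectively. Samakhoana and Grimmer [12] give lower bounds for a single simplex. These results do not separate lifted functions from other prox functions.

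Sections 2 and 3 fix notation. In Section 4 we solve the problem, up to an absolute constant, for every complex and every diagonally weighted Euclidean norm. The function to lift is a weighted form of $\sum_c(1-p_c)\ln(1-p_c)$. Its negative is the *extropy* of Lad, Sanfilippo and Agrò [9], and the same term occurs in a bandit regularizer of Zimmert, Luo and Wei [15]. The lower bound rests on one observation: small changes at successive information sets accumulate in the realization plan, but a lifted function charges for them separately.

In Section 5 we find how far the two bounds of [6] can be improved. For a uniform complex $\mathcal Q(n,k,b,t)$, those bounds grow with the depth $t$ like $(k+2)^t$ in the Euclidean norm and like $(k^2+2k+2)^t$ in the 1-norm. With $M=k+\dots+k^t$, the best values of $D/\rho$ are as follows.

| Norm | Prox functions | $b=1$ | $b\ge2$ |
|---|---|---|---|
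| Euclidean | lifted squared distances, any weights | $t^2M$ | $t^2M$ |
| Euclidean | all lifted | $M\ln 2t$ | $tM$ |
| Euclidean | all | $M$ | $M$ |
| 1-norm | all lifted | $M^2\ln t$ | $(\kappa+o(1))\,tM^2\ln b$ |
| 1-norm | all | $M^2$ | $(\kappa+o(1))\,tM^2\ln b$ |

The Euclidean rows hold up to absolute constants. The 1-norm rows hold for fixed $n,k,b$ as $t\to\infty$, and only up to constants when $b=1$. Here $\kappa=4/9$ if $k=1$ and $\kappa=1$ otherwise.

All our lower bounds concern $D/\rho$ in the stated norm, and hence the convergence guarantee. They are not lower bounds on the running time of arbitrary algorithms.

## 2. Sequential games

**2.1. Complexes.** Consider one player with perfect recall. Let $U$ be the set of information sets and $S$ the set of sequences, including the empty sequence $\varepsilon$. Put $N=|S|$, and let $t\ge1$ be the greatest length of a sequence.

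As in [6], $\sigma_u$ is the sequence leading to $u\in U$, the set $u^+$ consists of its extensions by a choice at $u$, and $\iota(s)=\{u:\sigma_u=s\}$. **We assume throughout that $|u^+|\ge2$.** For $s\in u^+$ we write $u(s)=u$ and $s^-=\sigma_u$. The notation $r\preceq s$ means that $r$ is a nonempty prefix of $s$, possibly $s$ itself. Sums over sequences omit $\varepsilon$.

The player's complex is
$$Q=\Big\{\mathbf x\in\mathbb R_+^S:\ x(\varepsilon)=1,\ \ x(\sigma_u)=\sum_{s\in u^+}x(s)\ \text{ for all }u\in U\Big\}.$$
A *behavior* $\pi$ assigns to each $u$ a point $\pi_u=(\pi(s))_{s\in u^+}$ of the simplex $\Delta(u^+)$. It induces the plan $x(s)=\prod_{r\preceq s}\pi(r)$, and every point of $Q$ arises in this way. A behavior and its plan are *pure* if every $\pi_u$ is a vertex $\mathbf e_s$.

**2.2. Norms and masses.** Fix weights $a_s>0$ for $s\neq\varepsilon$. The *weighted Euclidean norm* of a difference of plans is given by
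$$\|\mathbf h\|^2=\sum_s a_sh(s)^2 .$$
Define *masses* recursively, starting from the longest sequences:
$$M_s=a_s+\sum_{u\in\iota(s)}m_u,\qquad m_u=\max_{s\in u^+}M_s,\qquad M=M_\varepsilon=\sum_{u\in\iota(\varepsilon)}m_u .$$
Thus $M_s$ is the largest weight that a pure plan can collect on $s$ and its extensions, and $M=\max_{\mathbf x\in Q}\sum_s a_sx(s)$.

**Example 1.** In the *chain* of length $t$, the player decides up to $t$ times whether to stop or continue. Here $N=2t+1$. With unit weights, the $i$th continuing sequence has mass $t-i+1$, every stopping sequence has mass $1$, and $M=t$. □

## 3. Smoothing and lifting

A *prox function* is a continuous function $d\colon Q\to\mathbb R$ that is strongly convex with some parameter $\rho>0$. That is, for all $\mathbf x,\mathbf y\in Q$ and $\alpha\in[0,1]$,
$$\alpha d(\mathbf x)+(1-\alpha)d(\mathbf y)-d(\alpha\mathbf x+(1-\alpha)\mathbf y)\ \ge\ \tfrac12\rho\,\alpha(1-\alpha)\|\mathbf x-\mathbf y\|^2. \tag{1}$$
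Its *range* is $D=\max d-\min d$. Its *subproblem* is to maximize $\langle\mathbf g,\mathbf x\rangle-d(\mathbf x)$ over $Q$ for a given $\mathbf g$.

**Theorem 3.1** (Nesterov [11]; see [6, Theorem 3.1]). *Given prox functions for both players of a zero-sum game with payoff matrix $A$, the excessive gap method has duality gap at most*
$$\frac{4\|A\|}{K+1}\sqrt{\frac{D_1D_2}{\rho_1\rho_2}} \tag{2}$$
*after $K$ iterations, where $\|A\|$ is the induced operator norm. Each iteration uses a constant number of subproblems and matrix-vector products.*

We call a prox function *lifted* if, up to an additive constant,
$$d(\mathbf x)=\sum_{u\in U}x(\sigma_u)\,\psi_u(\pi_u), \tag{3}$$
where $\pi$ induces $\mathbf x$ and each $\psi_u$ is continuous and convex on $\Delta(u^+)$. The functions $\psi_u$ may all differ, may depend on the whole complex, and need not be symmetric or smooth. The subproblem for (3) reduces to one simplex subproblem per information set [6, Lemma 4.4].

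In [6] each $\psi_u$ has minimum zero. This is no restriction. Working upward, a constant removed from $\psi_u$ can be restored by a linear term at the preceding information set, or by an overall constant if $\sigma_u=\varepsilon$.

Let $\Theta(Q)$ be the infimum of $D/\rho$ over all prox functions, and let $\Lambda(Q)$ be the infimum over lifted ones. Both refer to the weighted Euclidean norm. We write $\Theta_1$ and $\Lambda_1$ for the same quantities in the 1-norm, where $M$ is always computed with unit weights. Then
$$M/8\le\Theta(Q)\le M/2,\qquad \Theta_1(Q)\ge M^2/8. \tag{4}$$
The upper bound comes from $d=\frac12\|\mathbf x\|^2$. For the lower bounds, apply (1) with $\alpha=1/2$ to a pure plan of mass $M$ and a pure plan that differs from it at every $u\in\iota(\varepsilon)$.

## 4. The best lifted prox function

**4.1. The main theorem.** Let $\eta(p)=-(1-p)\ln(1-p)$ on $[0,1]$, with $\eta(1)=0$. Note that $0\le\eta(p)\le p$. The *lifted extropy* is
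$$d_\eta(\mathbf x)=-\sum_s M_s\,x(s^-)\,\eta(\pi(s)).$$
It is nonpositive and vanishes at pure plans, so its range is
$$E(Q)=\max_\pi\ \sum_s M_s\,x(s^-)\,\eta(\pi(s)). \tag{5}$$
This is the value of a single subproblem, the one with $\mathbf g=\mathbf 0$.

**Theorem 4.1.** *For every complex $Q$ and every weighted Euclidean norm,*
$$\frac{E(Q)}{80}\ \le\ \Lambda(Q)\ \le\ E(Q).$$
*The lifted extropy satisfies $D/\rho\le E(Q)$. There is also a lifted prox function with $D/\rho\le3E(Q)$ whose subproblem can be solved exactly in $O(N\log 2t)$ arithmetic operations.*

We deduce the theorem from four lemmas. The first gives the upper bounds. For $q\in[0,1]$, let $\lambda(q)$ be the least of the numbers $1,\frac12,\dots,2^{-\lceil\log_2t\rceil}$ that is at least $q$. Let $\varphi$ be the continuously differentiable, piecewise quadratic function with $\varphi(0)=\varphi(1)=0$ and $\varphi''(p)=-1/\lambda(1-p)$. Define $d_\varphi$ like $d_\eta$, with $\varphi$ in place of $\eta$.

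**Lemma 4.2.** *The functions $d_\eta$ and $d_\varphi$ are strongly convex with parameters $1$ and $1/3$. The range of $d_\varphi$ is at most $E(Q)$, and its subproblem takes $O(N\log2t)$ operations.*

In the other three lemmas, $d$ is an arbitrary lifted prox function, scaled so that $\rho=1$. Define its *local gaps* by
$$G_u(\mathbf p)=\sum_{s\in u^+}p(s)\,\psi_u(\mathbf e_s)-\psi_u(\mathbf p)\ \ge0 .$$

**Lemma 4.3.** *In any norm, every behavior $\pi$ satisfies*
$$\sum_u x(\sigma_u)\,G_u(\pi_u)\le D. \tag{6}$$
*In a weighted Euclidean norm we also have*
$$G_u(\mathbf p)\ge\frac12\sum_{s\in u^+}M_s\,p(s)(1-p(s)). \tag{7}$$

Inequality (7) tests one information set at a time. The next two lemmas test many at once. For each $s\ne\varepsilon$, fix a distribution $\nu_s$ on the other choices at $u(s)$. For $v\in[0,1]$ put
$$f_s(v)=\psi_{u(s)}\big((1-v)\mathbf e_s+v\nu_s\big),\qquad \Gamma_s(v)=f_s(0)+f_s(v)-2f_s(v/2).$$
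The slope $\ell_s(v)=(f_s(v)-f_s(0))/v$ is nondecreasing on $(0,1]$, and
$$\Gamma_s(v)=v\big(\ell_s(v)-\ell_s(v/2)\big),\qquad q\big(\ell_s(1)-\ell_s(q)\big)\le G_{u(s)}\big((1-q)\mathbf e_s+q\nu_s\big). \tag{8}$$
For the inequality, write its left side as $(1-q)f_s(0)+qf_s(1)-f_s(q)$ and apply Jensen's inequality to $f_s(1)=\psi_{u(s)}(\nu_s)$.

**Lemma 4.4.** *Let $\mathbf X$ be the plan of a pure behavior, and let $T$ be a set of nonempty sequences with $X(s)=1$. For each $s\in T$, replace the choice $\mathbf e_s$ by $(1-v_s)\mathbf e_s+v_s\nu_s$, where $v_s\in[0,1]$. Call the resulting plan $\mathbf X'$. Then, in any norm,*
$$\sum_{s\in T}\Gamma_s(v_s)\ge\tfrac18\|\mathbf X-\mathbf X'\|^2 .$$

A *pure subtree with top $z$* is a set $T$ of nonempty sequences with three properties: it contains $z$, it contains $s^-$ for every $s\in T\setminus\{z\}$, and it contains at most one element of each $u^+$.

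**Lemma 4.5.** *In a weighted Euclidean norm, every pure subtree $T$ with top $z$ and all $v_s\in[0,1]$ satisfy*
$$\sum_{s\in T}v_sM_s\ \le\ M_z+42\sum_{s\in T}\Gamma_s(v_s).$$

The chain shows why these lemmas lead to the extropy.

**Example 2.** Let $q$ be the probability of stopping at the $i$th decision of the chain. The lifted extropy uses
$$\psi_i=(t-i+1)\,q\ln q+(1-q)\ln(1-q).$$
In the first half of the chain this has curvature of order $t/q$ for small $q$.

Now stop with probability $q$ at each of $1/q$ consecutive decisions in the first half. Every later continuing coordinate drops by a constant, so the plan moves a squared distance of order $t$. By Lemma 4.4, the average of $\Gamma_s(q)$ over these decisions is at least of order $tq$. This is the second difference produced by curvature $t/q$. Thus every lifted function must, on average, bend as sharply as the extropy at each scale down to $q\approx1/t$. □

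**4.2. Proofs of the lemmas.**

*Proof of Lemma 4.2.* Let $\mathbf x$ lie in the relative interior of $Q$, and let $\mathbf h$ be parallel to $Q$. Let $\delta(r)$ be the derivative of $\pi(r)=x(r)/x(r^-)$ in the direction $\mathbf h$. The product rule gives
$$h(s)=\sum_{r\preceq s}\delta(r)P(s,r),\qquad\text{where } P(s,r)=\prod_{r'\preceq s,\ r'\ne r}\pi(r').$$
By the definition of mass,
$$\sum_{s\succeq r}a_sP(s,r)=x(r^-)\sum_{s\succeq r}a_s\frac{x(s)}{x(r)}\le x(r^-)M_r.$$
For any positive numbers $\lambda_r$, the Cauchy–Schwarz inequality applied to each $h(s)$ therefore yields
$$\|\mathbf h\|^2\le R\sum_r x(r^-)M_r\frac{\delta(r)^2}{\lambda_r},\qquad\text{where } R=\max_s\sum_{r\preceq s}\lambda_rP(s,r). \tag{9}$$

For a scalar function $F$, the second derivative of $x(r^-)F(\pi(r))$ in the direction $\mathbf h$ is $x(r^-)F''(\pi(r))\delta(r)^2$. With $\lambda_r=1-\pi(r)$, the sum multiplying $R$ in (9) is thus the second derivative of $d_\eta$. Moreover, $\sum_{r\preceq s}(1-\pi(r))P(s,r)$ is the probability of exactly one failure in independent trials with success probabilities $\pi(r)$. Hence $R\le1$.

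For $d_\varphi$ take $\lambda_r=\lambda(1-\pi(r))$. Since $\lambda(q)\le2q+1/t$, we get $R\le3$. Along a segment in the relative interior, $d_\varphi$ is continuously differentiable and piecewise smooth, so the bound on its second derivative suffices. In both cases (1) extends to the boundary by continuity.

Since $\lambda(q)\ge q$, the function $\eta-\varphi$ is concave. It vanishes at $0$ and $1$, so $0\le\varphi\le\eta$. This bounds the range of $d_\varphi$.

Finally, split each variable of a simplex subproblem into its increments over the $O(\log2t)$ pieces of $\varphi$. By concavity, an optimal solution fills the increments in order. The result is a separable quadratic program with box constraints and one linear equation, which is solvable in linear time [1]. □

*Proof of Lemma 4.3.* Draw a choice from each $\pi_u$ independently, and let $\mathbf X$ be the resulting pure plan. The variable $X(\sigma_u)$ has mean $x(\sigma_u)$ and is independent of the choice at $u$. The left side of (6) therefore equals $\mathbb E\,d(\mathbf X)-d(\mathbf x)$, which is at most $D$.

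For (7), fix a pure behavior away from $u$ that reaches $u$ and collects mass $M_s$ from each $s\in u^+$ onward. Let only the behavior $\mathbf p$ at $u$ vary. The plan is affine in $\mathbf p$, and $d$ equals $\psi_u(\mathbf p)$ plus an affine function. The squared distance between the plans for $\mathbf p$ and $\mathbf p'$ is $\sum_{s\in u^+}M_s(p(s)-p'(s))^2$. Hence $\psi_u(\mathbf p)-\frac12\sum_{s\in u^+}M_sp(s)^2$ is convex, and Jensen's inequality gives (7). □

*Proof of Lemma 4.4.* By (1),
$$\tfrac12d(\mathbf X)+\tfrac12d(\mathbf X')-d\big(\tfrac12(\mathbf X+\mathbf X')\big)\ge\tfrac18\|\mathbf X-\mathbf X'\|^2 .$$
Expand the left side using (3). An information set at which the two behaviors agree contributes zero.

For $s\in T$, put $y=(1+X'(s^-))/2\le1$ and $\alpha=X'(s^-)/(2y)\le1/2$. The contribution of $u(s)$ is $y\gamma(\alpha)$, where
$$\gamma(\alpha)=(1-\alpha)f_s(0)+\alpha f_s(v_s)-f_s(\alpha v_s).$$
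The function $\gamma$ is concave and nonnegative on $[0,1]$. Hence $\gamma(\alpha)\le2\gamma(1/2)=\Gamma_s(v_s)$. □

*Proof of Lemma 4.5.* Walk down every branch of $T$ from $z$, adding up the numbers $v_s$. Whenever the sum reaches at least $1$, mark the current sequence and restart from zero at its children. Cut $T$ just below each marked sequence. Each resulting piece is a pure subtree whose marked sequences are leaves. Within a piece, the sum from the top to a marked sequence lies in $[1,2)$, and the sum to an unmarked sequence is less than $1$.

Fix a piece $T'$. Choose a pure behavior that plays all of $T'$ and collects mass $M_r$ from each marked $r\in T'$ onward. These requirements are compatible, because the marked sequences are leaves of $T'$. Perturb this behavior on $T'$ only, as in Lemma 4.4.

If $r\in T'$ is marked, $s\succeq r$ and $X(s)=1$, then $X'(s)$ is a product of factors $1-v$ whose $v$'s sum to at least $1$. So $X'(s)\le1/e$. Since $(1-1/e)^2/8>1/21$, Lemma 4.4 gives
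$$\sum_{r\in T'\text{ marked}}M_r\le21\sum_{s\in T'}\Gamma_s(v_s). \tag{10}$$

For $r\in T$ define
$$\beta_r=M_r-\sum_{s\in T,\ s^-=r}M_s.$$
The children of $r$ in $T$ belong to distinct information sets, so $\beta_r\ge0$. Telescoping gives $M_s=\sum_{r\in T,\,r\succeq s}\beta_r$.

Let $n_r$ count the marked sequences on the path from $z$ to $r$, endpoints included. The numbers $v_s$ on this path sum to at most $1+2n_r$. Thus
$$\sum_{s\in T}v_sM_s\le\sum_{r\in T}\beta_r(1+2n_r)=M_z+2\sum_{r\in T\text{ marked}}M_r .$$
Summing (10) over the pieces completes the proof. □

**4.3. Proof of Theorem 4.1.** Lemma 4.2 gives the upper bounds. For the lower bound, let $d$ be lifted with $\rho=1$, and let $\pi$ attain the maximum in (5). Call $s\ne\varepsilon$ *heavy* if $\pi(s)>1/2$ and *light* otherwise.

Since $\eta(p)\le p$, the light sequences contribute at most
$$B=\sum_{s\text{ light}}x(s)M_s$$
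to (5). By (7) and (6),
$$B\le4\sum_ux(\sigma_u)G_u(\pi_u)\le4D. \tag{11}$$

For heavy $s$, put $q_s=1-\pi(s)$ and choose $\nu_s$ so that $\pi_{u(s)}=(1-q_s)\mathbf e_s+q_s\nu_s$. If $q_s>0$, put $J_s=\lfloor\log_2(1/q_s)\rfloor$, which is at least $1$. If $q_s=0$, put $J_s=0$. In both cases
$$\eta(\pi(s))\le q_s(J_s+1)\ln2\le1.4\,q_sJ_s. \tag{12}$$

Let $T$ be a pure subtree of heavy sequences, with top $z$. For each $j\ge1$, apply Lemma 4.5 with $v_s=2^jq_s$ if $j\le J_s$ and $v_s=0$ otherwise. Multiply by $2^{-j}$ and sum over $j$. By (8), the terms belonging to a sequence with $q_s>0$ telescope:
$$\sum_{j=1}^{J_s}2^{-j}\Gamma_s(2^jq_s)=q_s\big(\ell_s(2^{J_s}q_s)-\ell_s(q_s)\big)\le G_{u(s)}(\pi_{u(s)}).$$
Consequently,
$$\sum_{s\in T}q_sJ_sM_s\le M_z+42\sum_{s\in T}G_{u(s)}(\pi_{u(s)}). \tag{13}$$

For $0\le\theta<x(z^-)$, the set $\{s\in T:x(s^-)>\theta\}$ is again a pure subtree with top $z$. Apply (13) to this set and integrate over $\theta$:
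$$\sum_{s\in T}x(s^-)q_sJ_sM_s\le x(z^-)M_z+42\sum_{s\in T}x(s^-)G_{u(s)}(\pi_{u(s)}). \tag{14}$$

Each information set has at most one heavy choice. The heavy sequences therefore split into disjoint maximal pure subtrees. The parent of each top is either $\varepsilon$ or light. Tops with the same parent $r$ belong to distinct information sets, so their masses sum to at most $M_r$. Hence the terms $x(z^-)M_z$ sum to at most $M+B$.

Now sum (14) over these subtrees. Using (12), (6), (11), and the bound $M\le8D$ from (4), we obtain
$$E(Q)\le B+1.4\,(M+B+42D)\le4D+1.4\cdot54D<80D. \qquad\square$$

**Corollary 4.6.** *Consider a zero-sum game with complexes $Q_1,Q_2$ and the standard Euclidean norms, and put $C=\|A\|\sqrt{E(Q_1)E(Q_2)}$. With $d_\varphi$ for both players, $\lceil12C/\epsilon\rceil$ iterations give duality gap at most $\epsilon$. For every pair of lifted prox functions, the guarantee (2) is at least $C/(20(K+1))$.*

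## 5. Complexity results

In this section the weights $a_s$ equal $1$ unless stated otherwise.

**5.1. Uniform complexes.** In the uniform complex $\mathcal Q(n,k,b,t)$ of [6], every information set has $n\ge2$ choices, and the empty sequence leads to $k$ information sets. An information set is at *level* $i$ if the $i$th choice is made there.

At each information set, $b$ of the choices are *continuing*, where $1\le b\le n$. At levels $i<t$, each continuing choice leads to $k$ further information sets, and the other choices lead to none. At level $t$ the term is only a label. The chain is $\mathcal Q(2,1,1,t)$.

Put $\mu_i=k^i+\dots+k^t$ and $\tau=\lceil t/2\rceil$. Then $M=\mu_1$, and a continuing sequence of length $i$ has mass $\mu_i/k^i$. Since $\mu_i\ge M(t-i+1)/t$,
$$\mu_\tau\ge M/2,\qquad tM/2\le\sum_{i=1}^t\mu_i\le tM. \tag{15}$$
The sum of $x(\sigma_u)$ over level $i$ is at most $k^i$, with equality if only continuing choices are used.

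**5.2. The Euclidean norm.** Together with (4) and Theorem 4.1, the next result gives the Euclidean rows of the table.

**Theorem 5.1.** *Let $Q=\mathcal Q(n,k,b,t)$, with the Euclidean norm.*

(a) *If $b\ge2$, then $tM/3\le E(Q)\le tM$. If $b=1$, then $\frac18M\ln2t\le E(Q)\le M(2+\ln t)$.*

(b) *If $\psi_u=\frac12w_u\sum_{s\in u^+}(p(s)-1/n)^2$, then $D/\rho\ge t^2M/336$ for all weights $w_u>0$. The weights $w_u=m_u$ give $D/\rho\le t^2M/2$.*

(c) *If $b\ge2$ and $\psi_u$ is $w_u\sum_{s\in u^+}p(s)\ln p(s)$ plus an affine function, then $D/\rho\ge\frac18tM\log_2b$ for all weights $w_u>0$.*

As $t$ and $b$ grow, both families used in [6] therefore fall behind the extropy by unbounded factors. Upper bounds with a factor quadratic in the depth already appear in [7]. The point of (b) is that this factor is necessary.

*Proof.* (a) On any complex, the sequences of length $i$ contribute at most $\sum_{|s|=i}x(s)M_s\le M$ to (5). Hence
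$$E(Q)\le tM. \tag{16}$$
If $b\ge2$, split evenly between two continuing choices everywhere. This gives $E(Q)\ge\ln2\cdot\sum_i\mu_i\ge tM/3$.

Let $b=1$. Continuing with probability $1-1/(2t)$ keeps $x(s^-)\ge1/2$ for all $s$. Hence
$$E(Q)\ge\sum_i\mu_i\frac{\ln2t}{4t}\ge\frac{M\ln2t}8.$$
For the upper bound, the non-continuing sequences have mass $1$ and contribute at most $M$ in total. Let $y_i$ be the average of $x$ over the $k^i$ continuing sequences of length $i$, with $y_0=1$. Since $q\ln(1/q)\le q\ln t+1/t$, these sequences contribute at most $M\big((y_{i-1}-y_i)\ln t+1/t\big)$. Summing over $i$ gives the claim.

(b) Scale so that $\rho=1$, and let $\mathbf X$ be a pure plan that always continues. Apply Lemma 4.4 to its sequences of length at most $\tau$, with $v_s=1/\tau$ and each $\nu_s$ a vertex. Then $\Gamma_s(v_s)=w_{u(s)}/(2\tau^2)$. The $\mu_\tau$ sequences of $\mathbf X$ of length at least $\tau$ have $X'(s)\le1/e$. By (15),
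$$\sum_{u:\,X(\sigma_u)=1}w_u\ge\frac{\tau^2M}{21}\ge\frac{t^2M}{84}.$$
The value $d(\mathbf X)$ is at least a quarter of this sum, and $\min d=0$. This proves the lower bound.

For $w_u=m_u$, inequality (9) with all $\lambda_r=1$ gives $\rho\ge1/t$. Also $D\le\frac12\sum_i\mu_i\le tM/2$.

(c) Scale so that $\rho=1$. At level $i$, apply (7) to an even split between two continuing choices. This gives $w_u\ln2\ge\mu_i/(4k^i)$. Now apply (6) to the behavior that is uniform on the continuing choices. We obtain $D\ge\frac14\log_2b\cdot\sum_i\mu_i$, and (15) finishes the proof. □

**5.3. The 1-norm.** In this norm, lifting is asymptotically optimal on deep uniform complexes if and only if $b\ge2$.

**Theorem 5.2.** *Let $Q=\mathcal Q(n,k,b,t)$.*

(a) *If $b=1$, then $\Theta_1(Q)\le nM^2/2$, while*
$$\frac{M^2\log_2\tau}{914}\le\Lambda_1(Q)\le M^2\ln(nt).$$

(b) *If $n$, $k$ and $b\ge2$ are fixed and $t\to\infty$, then both $\Theta_1(Q)$ and $\Lambda_1(Q)$ equal $(\kappa+o(1))\,tM^2\ln b$. Here $\kappa=4/9$ for $k=1$ and $\kappa=1$ for $k\ge2$.*

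The upper bounds use the entropy $H$. The weights in the next lemma, and the identity in its proof, are those of Farina, Kroer and Sandholm [5], adapted to general $a_s$.

**Lemma 5.3.** *On any complex with any weights $a_s>0$, let $d_H=-\sum_um_u\,x(\sigma_u)H(\pi_u)$. In the relative interior, its second derivative in a direction $\mathbf h$ parallel to $Q$ is at least $\sum_sa_sh(s)^2/x(s)$. Its range is at most $M\ln N$.*

*Proof.* On $Q$ we have
$$d_H(\mathbf x)=\sum_s\Big(m_{u(s)}-\sum_{u\in\iota(s)}m_u\Big)\,x(s)\ln x(s),$$
and the coefficient of each term is at least $a_s$. This proves the first claim.

Let $N_s$ count $s$ and its extensions, and put $N_u=\sum_{s\in u^+}N_s$. We claim that $u$ and the information sets below it contribute at most $x(\sigma_u)\,m_u\ln N_u$ to $-d_H$. By induction from below, their contribution is at most
$$x(\sigma_u)\,m_u\Big(H(\pi_u)+\sum_{s\in u^+}\pi(s)\ln N_s\Big).$$
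The bracket is at most $\ln N_u$ by Jensen's inequality. Summing over $u\in\iota(\varepsilon)$ gives $0\le-d_H\le M\ln N$. □

*Proof of Theorem 5.2.* *Upper bounds.* Put $L_i=\ln(n\,i\,b^{i-1})$ and $V=\sum_{i=1}^tk^i\sqrt{L_i}$. Form $d_H$ with the auxiliary weights $a_s=L_{|s|}^{-1/2}$. By Cauchy–Schwarz,
$$\|\mathbf h\|_1^2\le\Big(\sum_s\frac{x(s)}{a_s}\Big)\Big(\sum_s\frac{a_sh(s)^2}{x(s)}\Big).$$
The first factor is at most $V$, so $\rho\ge1/V$.

At level $i$ we have $m_u=\sum_{j\ge i}k^{j-i}L_j^{-1/2}$. Hence
$$-d_H=\sum_{j=1}^tk^jL_j^{-1/2}H_j,\qquad\text{where } H_j=\sum_{i\le j}k^{-i}\sum_{u\text{ at level }i}x(\sigma_u)H(\pi_u).$$
Draw $t$ independent uniform indices in $\{1,\dots,k\}$, and let the $i$th index select the parallel information set visited at level $i$. By the chain rule, $H_j$ is the conditional entropy, given these indices, of the play through level $j$. That play has at most $njb^{j-1}$ outcomes, so $H_j\le L_j$. Therefore $D\le V$, and
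$$\Lambda_1(Q)\le V^2. \tag{17}$$

For $b=1$ this is at most $M^2\ln(nt)$. In that case there are $nM$ nonempty sequences. So $\frac12\|\mathbf x\|_2^2$ has parameter $1/(nM)$ in the 1-norm, which gives $\Theta_1\le nM^2/2$.

For $b\ge2$, put $Z=\sum_{i=1}^tk^i\sqrt i$. Then $V=Z\sqrt{\ln b}+O(M)$ and $Z^2=(\kappa+o(1))\,tM^2$. Thus (17) gives the upper bound in (b).

*Lower bound in (a).* Let $d$ be lifted with $\rho=1$. Let $\mathbf X$ always continue, let $T$ be its set of nonempty sequences of length at most $\tau$, and put $J=\lfloor\log_2\tau\rfloor$.

Fix $v=2^{-j}$ with $0\le j\le J$. The first $\tau$ levels contain at least $\tau v/2$ disjoint blocks of $1/v$ consecutive levels. Perturbing by $v$ on one block gives $\|\mathbf X-\mathbf X'\|_1\ge(1-1/e)M/2$. By Lemma 4.4, the numbers $\Gamma_s(v)$ in that block sum to at least $M^2/84$. Summing over the blocks and using (8),
$$\sum_{s\in T}\big(\ell_s(v)-\ell_s(v/2)\big)\ge\frac{\tau M^2}{168}.$$

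Sum this over $j$, and put $q=2^{-J-1}$, which lies in $[1/(2\tau),1/\tau)$. The behavior perturbed by $q$ on all of $T$ has $x(s^-)\ge(1-q)^{\tau-1}\ge1/e$ for $s\in T$. So (6) and (8) give
$$D\ge\frac qe\sum_{s\in T}\big(\ell_s(1)-\ell_s(q)\big)\ge\frac{(J+1)M^2}{336e}\ge\frac{M^2\log_2\tau}{914}.$$

*Lower bound in (b).* We adapt the random-sign argument for prediction with experts [2], using correlated signs. Let $d$ be any prox function with minimum zero, and let $F(\mathbf g)$ be the value of its subproblem. Then $F(\mathbf 0)=0$ and $F(\mathbf g)\ge\max_{\mathbf x\in Q}\langle\mathbf g,\mathbf x\rangle-D$. By [10, Theorem 1], $F$ is differentiable and
$$F(\mathbf g+\mathbf y)\le F(\mathbf g)+\langle\nabla F(\mathbf g),\mathbf y\rangle+\frac{\|\mathbf y\|_\infty^2}{2\rho}.$$

Let $\mathbf y_1,\dots,\mathbf y_K$ be independent copies of a centered random vector $\mathbf y$ with $\|\mathbf y\|_\infty\le1$. The last inequality gives $\mathbb EF(\theta\sum_j\mathbf y_j)\le K\theta^2/(2\rho)$. Take $\theta=\sqrt{2\rho D/K}$ and let $K\to\infty$. The normalized sums have bounded second moments, so the central limit theorem yields
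$$\mathbb E\max_{\mathbf x\in Q}\langle\mathbf Y,\mathbf x\rangle\le\sqrt{2D/\rho}, \tag{18}$$
where $\mathbf Y$ is centered Gaussian with the covariance of $\mathbf y$.

Label the continuing choices at each information set $1,\dots,b$. For each word $\omega\in\{1,\dots,b\}^i$ with $1\le i\le t$, draw an independent sign $\xi_\omega$ with mean $\sqrt{(i-1)/i}$. If $s$ consists of continuing choices, let $y(s)$ be the product of the signs of the nonempty prefixes of its word. Otherwise let $y(s)=0$. The first sign has mean zero, so $\mathbf y$ is centered.

For words of lengths $i$ and $i'$ whose longest common prefix has length $c$, the covariance is $c/\sqrt{ii'}$. We may therefore take $Y(s)=W(\omega)/\sqrt i$, where $\omega$ is the word of $s$ and $i$ is its length. Here $W$ is the branching random walk on the infinite $b$-ary tree with independent standard normal steps.

Let $\alpha_j$ be the expected maximum of $W$ at depth $j$, which is nonnegative and nondecreasing in $j$. The Hammersley–Kingman–Biggins theorem states that this maximum, divided by $j$, tends to $\sqrt{2\ln b}$ almost surely (see [13, Chapter 1]). Subtracting the walk along a fixed ray and applying Fatou's lemma gives $\liminf\alpha_j/j\ge\sqrt{2\ln b}$.

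Fix $j$, and build a ray by repeatedly moving to the best descendant $j$ levels down. Each complete block gains $\alpha_j$ in expectation. By symmetry, an incomplete block loses at most $\alpha_j$ in expectation. The expected value of $W$ at depth $i$ on this ray is thus at least $(i/j-2)\alpha_j$.

The pure plan that uses the ray's $i$th label throughout level $i$ has $k^i$ sequences of length $i$. So (18) gives
$$\sqrt{2\Theta_1(Q)}\ge\frac{\alpha_j}jZ-2\alpha_jM .$$
Since $Z/M\to\infty$, letting first $t$ and then $j$ tend to infinity gives $\Theta_1(Q)\ge(1-o(1))Z^2\ln b$. As $\Theta_1\le\Lambda_1$, this proves (b). □

**5.4. The worst-case cost of lifting.**

**Corollary 5.4.** *Every complex with $N$ sequences and depth $t$ satisfies*
$$\frac{\Lambda(Q)}{\Theta(Q)}\le8\min\{t,\ln N\},\qquad\frac{\Lambda_1(Q)}{\Theta_1(Q)}\le8\ln N.$$
*Both ratios are of order $\ln N$ on chains. The first is of order $t$ on every uniform complex with $b\ge2$.*

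*Proof.* By Lemma 5.3 with unit weights, $d_H$ has range at most $M\ln N$. Its parameter is $1$ in the Euclidean norm because $x(s)\le1$, and $1/M$ in the 1-norm by Cauchy–Schwarz. The upper bounds now follow from (4), (16) and Theorem 4.1. The examples follow from (4) and Theorems 4.1, 5.1(a) and 5.2(a). □

**Remark 5.5.** These lower bounds call for corrections to two estimates in the literature.

First, Theorem 5.2 shows that the depth-free ratio $O(M^2\ln n)$, listed for the 1-norm in [3, Table 1], needs a factor that grows with the depth.

Second, for $k=t$ the ratio printed in [6, Theorem 5.8] is $O(tM)$, which Theorem 5.1(b) rules out for large $t$. The proof there bounds $k^2/(1-k/(k+2))=k^2(k+2)/2$ by $3k^2/2$. Restoring the missing factor of order $k$ removes the conflict.

**Remark 5.6.** Theorem 4.1 treats every complex, but only in weighted Euclidean norms. In the 1-norm we have determined the worst-case cost of lifting and the behavior of deep uniform complexes. We do not know a formula for $\Lambda_1$ on an arbitrary complex.

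## References

[1] P. Brucker, An $O(n)$ algorithm for quadratic knapsack problems, Operations Research Letters **3**, 163–166, 1984.

[2] N. Cesa-Bianchi and G. Lugosi, Prediction, Learning, and Games, Cambridge University Press, 2006.

[3] Z. Fan, C. Kroer and G. Farina, On the optimality of dilated entropy and lower bounds for online learning in extensive-form games, NeurIPS, 2024. arXiv:2410.23398.

[4] G. Farina, C. Kroer and T. Sandholm, Optimistic regret minimization for extensive-form games via dilated distance-generating functions, NeurIPS, 2019.

[5] G. Farina, C. Kroer and T. Sandholm, Better regularization for sequential decision spaces: fast convergence rates for Nash, correlated, and team equilibria, arXiv:2105.12954, 2021.

[6] S. Hoda, A. Gilpin and J. Peña, A gradient-based approach for computing Nash equilibria of large sequential games, manuscript, July 2007.

[7] S. Hoda, A. Gilpin, J. Peña and T. Sandholm, Smoothing techniques for computing Nash equilibria of sequential games, Mathematics of Operations Research **35**, 494–512, 2010.

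[8] C. Kroer, K. Waugh, F. Kılınç-Karzan and T. Sandholm, Faster algorithms for extensive-form game solving via improved smoothing functions, Mathematical Programming **179**, 385–417, 2020.

[9] F. Lad, G. Sanfilippo and G. Agrò, Extropy: complementary dual of entropy, Statistical Science **30**, 40–58, 2015.

[10] Y. Nesterov, Smooth minimization of non-smooth functions, Mathematical Programming **103**, 127–152, 2005.

[11] Y. Nesterov, Excessive gap technique in nonsmooth convex minimization, SIAM Journal on Optimization **16**, 235–249, 2005.

[12] T. Samakhoana and B. Grimmer, An elementary proof of the near optimality of LogSumExp smoothing, arXiv:2512.10825, 2025.

[13] Z. Shi, Branching Random Walks, Lecture Notes in Mathematics **2151**, Springer, 2015.

[14] A. Soleymani, Z. Fan, L. J. Ratliff, P. Jaillet and G. Farina, Tropical Gaussian anticoncentration: optimal instance-dependent bounds for online learning in extensive-form games, arXiv:2611.11877, 2026.

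[15] J. Zimmert, H. Luo and C.-Y. Wei, Beating stochastic and adversarial semi-bandits optimally and simultaneously, ICML, 2019.
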